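# Decentralized Polynomial Stabilization of Positive Swarm Distributions Faster than $t^{-1/2}$ on Connected Bidirected Graphs of Maximum Degree at Least Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biswal, Elamvazhuthi and Berman stabilized the mean-field model of a swarm on a graph by decentralized polynomial transition rates that vanish at the target, and proposed optimizing the convergence rate. Their law has error of order $t^{-1/2}$, and no law of this type with a quadratic Lyapunov function does better. We show that this barrier can be broken. For every connected bidirected graph of maximum degree $\Delta\ge4$ and every strictly positive target, we construct a decentralized polynomial law that vanishes at the target and has error $O(t^{-1+3/(2\Delta)})$, uniformly over all initial distributions. The exponent does not depend on the size of the graph. Conversely, on $M$ vertices no $C^3$ law that vanishes at a strictly positive target has a worst-case exponent above $1-1/(2M-1)$. Thus the gap to exponent $1$ has optimal order when $\Delta$ is proportional to $M$. Graphs of maximum degree at most three are not covered by the construction.

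## I. INTRODUCTION

A large swarm can be allocated among tasks or sites by letting each agent jump along the edges of a graph at prescribed rates. The population fractions then obey a Kolmogorov forward equation. Constant rates can be optimized for fast convergence [5], but they keep the agents moving after the target is reached. Density feedback can make the rates vanish at the target; see [6] for discrete time and [1]–[4] for continuous time.

Biswal, Elamvazhuthi and Berman [1] gave a decentralized polynomial law of this kind for connected bidirected graphs and strictly positive targets. They also gave a sum-of-squares procedure based on a quadratic Lyapunov function, and sum-of-squares synthesis is pursued further in [3]. Exponential stability and optimization of the rate are listed in [1] as future work. The companion paper [2] obtains local exponential stability, but with a switched rational law that is not differentiable at the target. Targets with disconnected support are treated in [4]. Lyapunov tests for algebraic decay are developed in [7], where it is also observed that a smooth scalar system with zero linear part decays no faster than $t^{-1/2}$. We know of no published decentralized polynomial law that vanishes at the target and beats this rate.

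We prove three results, all for strictly positive targets and for rates that vanish at the target.

First, the law of [1] converges at exactly the rate $t^{-1/2}$, and no $C^3$ law with a quadratic Lyapunov function is faster (Proposition IV.1).

Second, every $C^3$ law on $M$ vertices, decentralized or not, has worst-case error at least $c\,t^{-1+1/(2M-1)}$ (Proposition IV.2).

Third, and this is the main result, one vertex of degree $\Delta\geq4$ lets a decentralized polynomial law stabilize an entire connected bidirected graph at the rate $t^{-1+3/(2\Delta)}$ (Theorem IV.3). For example, every rectangular grid of size at least $3\times3$ admits the rate $t^{-5/8}$.

The main obstacle is that most vertices may be far from the high-degree vertex, which can neither observe them nor act on them. We use conservation of mass as a sensor. From its own neighborhood, that vertex can compute the total population of all remote vertices, and we design the remote dynamics so that this one number suffices.

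Several tools are classical: the index of a stable equilibrium [8], the Lyapunov–Perron integral equation, minimal sets [9], and positive-part estimates for the porous medium equation [10]. The constants in our construction are very large, so the result concerns attainable exponents rather than practical gains.

## II. NOTATION

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected bidirected graph on $\mathcal V=\{1,\dots,M\}$, $M\ge2$. The largest number of neighbors of a vertex is $\Delta$. We write $\mathcal P$ for the probability simplex, fix a target $x^d\in\mathcal P$ with positive entries, and set $y=x-x^d$. Norms $|\cdot|$ are Euclidean, and $t_+=\max(t,0)$. Positive constants $c,C$ may change from line to line.

A *minimal set* of a flow is a nonempty compact invariant set with no proper subset of the same kind. We use the following facts [9]. Every nonempty compact invariant set contains a minimal set. Every forward or backward half-orbit in a minimal set is dense in it. A minimal set carries an invariant probability measure of full support.

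We denote averages against such a measure by $\langle\cdot\rangle$ and put $\|f\|=\langle f^2\rangle^{1/2}$. The derivative along the flow of a Lipschitz function has average zero.

## III. PROBLEM STATEMENT

The mean-field model is
$$\dot x_i=\sum_{j:(i,j)\in\mathcal E}\big(u_{ji}(x)x_j-u_{ij}(x)x_i\big),\qquad x(0)\in\mathcal P. \tag{1}$$
A law is *admissible* if each rate $u_{ij}$ is $C^3$, is nonnegative on $\mathcal P$, and vanishes at $x^d$. As in [1], it is *decentralized* if $u_{ij}$ depends only on the densities at $i$ and at the neighbors of $i$. Its worst-case error is
$$E(t)=\max_{x(0)\in\mathcal P}|x(t)-x^d| .$$
This function is nonincreasing. If it tends to zero, then $x^d$ is globally asymptotically stable.

**Problem III.1.** For which $\alpha$ is there an admissible decentralized polynomial law with $E(t)=O(t^{-\alpha})$?

An admissible rate has an interior minimum at $x^d$, so it is $O(|y|^2)$. On the space $\sum_i y_i=0$, system (1) therefore has the form
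$$\dot y=f(y)=f_2(y)+O(|y|^3),\tag{2}$$
where $f_2$ is homogeneous quadratic.

## IV. ANALYSIS

We begin with the limits on the rate. We then introduce and analyze a model system, which Section V realizes by transition rates.

### A. Limits on the rate

**Proposition IV.1.** *Suppose that, under an admissible law, a positive definite quadratic form $V(y)$ is nonincreasing near the target. Then every solution with $y(0)\neq0$ satisfies $\liminf_{t\to\infty} t^{1/2}|y(t)|>0$. The law $u_{ij}=(y_i^2+y_j^2)/x_i^d$ of [1] has $E(t)=\Theta(t^{-1/2})$.*

*Proof.* The cubic form $\nabla V\cdot f_2$ is nonpositive and odd, so it is zero. Hence $\dot V\ge-CV^2$, which gives the first claim. For the law of [1] and $V=\sum_i y_i^2/x_i^d$,
$$\dot V=-\sum_{(i,j)\in\mathcal E}(y_i^2+y_j^2)\big(y_i/x_i^d-y_j/x_j^d\big)^2 .$$
This quartic form is negative definite on $\sum_i y_i=0$, so also $\dot V\le-cV^2$. ∎

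**Proposition IV.2.** *Every admissible law satisfies $E(t)\ge c\,t^{-1+1/(2M-1)}$ for $t\ge1$.*

*Proof.* We may assume that $E(t)\to0$. Let $F_t$ be the flow of (2). There are no other equilibria or periodic orbits, so the maps $(F_t(y)-y)/t$ do not vanish on a small sphere around $0$. They give a homotopy from $f$ to a map that is homotopic to $-y$. Thus $f$ has degree $\pm1$, as in [8].

If $f_2$ had no nontrivial zero, it would have the same degree as $f$. But its degree would be even, because preimages of a nonzero regular value come in antipodal pairs. So $f_2(y_0)=0$ for some unit vector $y_0$.

Put $A=Df_2(y_0)$ and $y(t)=b\,(y_0+\zeta(bt))$, with $b>0$ small. Then $\dot\zeta=A\zeta+h(\zeta)$, where $|h(\zeta)|\le Cb$ for $|\zeta|\le\sqrt b$. Let $\Pi$ be the spectral projection of $A$ for the eigenvalues with positive real part. On $[0,T]$, $T\geq1$, consider the map
$$\zeta\mapsto\int_0^te^{A(t-t')}(I-\Pi)h(\zeta(t'))\,dt'-\int_t^Te^{A(t-t')}\Pi h(\zeta(t'))\,dt' .$$
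The dimension is $M-1$, so the image of the ball $\sup|\zeta|\le\sqrt b$ is bounded by $CT^{M-1}b$. For $T=c\,b^{-1/(2M-2)}$ the ball is mapped compactly into itself, and Schauder's theorem gives a solution in it. Hence $E(T/b)\ge b/2$ for all small $b$, which is the claim. ∎

### B. Fast stabilization

**Theorem IV.3.** *Let $\mathcal G$ be connected and bidirected with $\Delta\ge4$, and let $x^d$ be strictly positive. There is an admissible decentralized polynomial law with*
$$E(t)\le C(1+t)^{-\alpha},\qquad \alpha=1-\frac3{2\Delta}.$$

We first outline the proof. The neighbors of a vertex of degree $\Delta$, called the hub, store an amplitude $a$ and a chain of integrators. The chain amplifies a cubic input into a damping $\dot a\approx-c\,a|a|^{1/\alpha}$. Each remote vertex follows its parent through a discrete porous medium equation. A deficit at a remote vertex can grow under that equation, but the hub detects it in the total remote population and raises $a$. Separating the scales of the remote vertices ensures that deficits cannot be masked and that the hub does not overreact.

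**The model.** Label the hub $M$ and its neighbors $1,\dots,\Delta$. Take a breadth-first spanning tree rooted at the hub, and write $i^-$ for the parent of $i$. Label the remote vertices $\mathcal R=\{\Delta+1,\dots,M-1\}$ so that $k^-<k$. Let $l(k)\le\Delta$ be the ancestor of $k\in\mathcal R$ adjacent to the hub. If $\mathcal R$ is empty, all sums over it are zero.

Put $p=\Delta-2\ge2$ and $\xi=(a,w,z)\in\mathbb R\times\mathbb R\times\mathbb R^p$. Let $Nz=(z_2,\dots,z_p,0)$ and $P=w^2+|z|^2$, and define
$$Q^0(\xi)=(P,\;P-aw,\;aNz)-(w+z_2)\,\xi .$$
We also use the linear coordinates
$$v_1=a,\qquad v_2=a+\nu w,\qquad v_{2+i}=a+\nu z_i\quad(1\le i\le p).$$
Since $P-(w+z_2)a+2a^2\ge|\xi|^2/2$, we can fix $\nu\in(0,1)$ so small that
$$v_l(Q^0(\xi))+2v_l(\xi)^2\ge|\xi|^2/4\qquad(1\le l\le\Delta).\tag{3}$$

Each $k\in\mathcal R$ has a variable $v_k$ and a weight $m_k=\delta^k$, with $\delta>0$ small. Set
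$$e=\sum_{k\in\mathcal R}m_k(v_k-v_{l(k)}),\qquad (Lf)_k=m_k^3(f_{k^-}-f_k)+\sum_{j:\,j^-=k}m_j^3(f_j-f_k).$$
With $\phi(v)=v^2+v^3$ and a small $\beta>0$, the model is
$$\dot\xi=Q^0(\xi)+\tfrac12e^2\,(1,0,0)-\beta|\xi|^2\xi,\qquad m_k\dot v_k=(L\phi(v))_k .\tag{4}$$
We write it as $\dot Y=Q(Y)+W(Y)$, where $Y=(\xi,(v_k)_{k\in\mathcal R})$, $Q$ is quadratic and $W$ is cubic.

The field $Q$ vanishes on the line spanned by $Y_*$, the point with $a=1$, $w=0$, $z=0$ and all $v_k=1$. The *direction flow* is the flow of $Y/|Y|$ under $\dot Y=Q(Y)$, in the time $\int|Y|\,dt$.

Where $a\ne0$, put
$$\theta=z/a,\quad\omega=w/a,\quad\hat P=\omega^2+|\theta|^2,\quad\pi=\frac{e^2}{2a^2},\quad D=\hat P+\pi .$$
A prime denotes $d/d\tau$, where $d\tau=a\,dt$. Thus $\tau$ runs against $t$ when $a<0$. From (4),
$$\theta'=N\theta-D\theta,\qquad\omega'=\hat P-\omega-D\omega,\qquad(\log|a|)'=D-\omega-\theta_2-\beta a(1+\hat P).\tag{5}$$

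### C. Minimal sets of the model

**Lemma IV.4.** *If $\delta$ is small enough, and then $\beta$ is small enough:*

*(i) the only minimal sets of the direction flow are the points $\pm Y_*/|Y_*|$;*

*(ii) the only minimal set of (4) is the origin.*

*Proof.* Let $\Omega$ be a minimal set of either flow. In case (i), read $\phi(v)=v^2$ and omit the $\beta$ term. Here $o(1)$ denotes a quantity bounded by a function of $\delta$ and $M$ that tends to $0$ with $\delta$.

*Step 1: $w=0$ and $z=0$ on $\Omega$.* By (4), $\{a\ge0\}$ is forward invariant and $\{a\le0\}$ is backward invariant. By density of half-orbits, $a$ either vanishes identically on $\Omega$ or has one strict sign. If $a\equiv0$, its equation gives $P=e=0$.

Otherwise we use the time $\tau$. Averaging $(\theta_i^2)'$ for $i=p,\dots,1$ in turn gives $\langle D\theta_i^2\rangle=0$, so $\theta=0$. Then $\omega'=-\omega(1-\omega+\omega^2+\pi)$, and averaging $(\omega^2)'$ gives $\omega=0$.

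Thus $v_l=a$ for $l\le\Delta$. In case (ii), $\dot a=e^2/2-\beta a^3$, which excludes $a<0$. In that case we also have
$$-1\le v_k\le\max(1,\bar a),\qquad \bar a=\max_\Omega a .$$
Indeed, at a smallest value below $-1$, attained with the least possible index $k$, equation (4) would give $\dot v_k>0$. The upper bound follows in the same way. So $\phi(v_k)\ge0$ on $\Omega$ in both cases.

*Step 2: the case $a\equiv0$.* Here
$$0=\dot e=-\sum_{k\in\mathcal R:\ k^-\le\Delta}m_k^3\phi(v_k).$$
So these vertices have $\phi(v_k)\equiv0$, and their values are constant. Their equations then force $\phi\equiv0$ at their children, and so on down the tree. Every $v_k$ is therefore $0$ or $-1$, and $e=0$ gives $Y=0$. From now on assume $a\neq0$.

*Step 3: the ratios.* Put $r_k=v_k/a$, so that $r_l=1$ for $l\leq\Delta$. Let $\chi=0$ in case (i) and $\chi=a$ in case (ii). With $\psi(r)=r^2+\chi r^3$,
$$m_kr_k'=(L\psi(r))_k-(\pi-\beta\chi)m_kr_k,\qquad \pi=\tfrac12\Big(\sum_km_k(r_k-1)\Big)^2,\tag{6}$$
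and $\psi(r_k)\geq0$. We claim that $\eta=\max_\Omega\beta\chi$ tends to $0$ with $\beta$, uniformly in $\Omega$.

Only case (ii) with $\bar a\ge1$ needs proof. At a maximum of $a$ we have $\beta\bar a^3=e^2/2\le C\bar a^2$, so $|\dot a|\le C\bar a^2$ on $\Omega$. For $H=\frac12\sum_km_k(v_k-a)^2$, summation by parts gives
$$\dot H=-\sum_km_k^3(v_k-v_{k^-})\big(\phi(v_k)-\phi(v_{k^-})\big)-\dot a\,e\le-cH^2+C\bar a^3 ,$$
where we used $(s-t)(s^3-t^3)\ge(s-t)^4/4$. Hence $H\le C\bar a^{3/2}$ on $\Omega$, and so $\beta\bar a^3\le C\bar a^{3/2}$. The constants do not depend on $\beta$, so $\eta\le C\beta^{1/3}$.

We take $\beta$ so small that $\eta\le\delta m_k^2$ for all $k\in\mathcal R$.

*Step 4: no ratio is negative.* By (6), $\{r_k\ge0\}$ is forward invariant in $\Omega$ for the time $\tau$. So each $r_k$ is either negative throughout $\Omega$ or nonnegative throughout. Suppose that the set $\mathcal N$ of indices of the first kind is nonempty. Choose $i\in\mathcal N$ maximizing $m_i\|r_i\|$, and put
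$$B=m_i\,\big\|1+|r_i|\big\|>0 .$$

Since $\psi\ge0$ at the neighbors of $i$ and $\psi(r_i)\le r_i^2$,
$$(\log|r_i|)'\le(1+o(1))\,m_i^2|r_i|-\pi+\eta .$$
Averaging and using $4|r_i|\le(1+|r_i|)^2$, we obtain
$$\langle\pi\rangle\le(\tfrac14+o(1))B^2.\tag{7}$$

Next we show that surpluses cannot mask this deficit. Put
$$f_k=\big\langle(\psi(r_k)-\psi(1))_+\big\rangle,\qquad F=\max_{k\in\mathcal R}m_k^2f_k .$$
Then $f_l=0$ for $l\le\Delta$, and $m_k^2f_k\le B^2$ for $k\in\mathcal N$. For $r\ge1$, both $r-1$ and $(r-1)^2$ are at most $\psi(r)-\psi(1)$. For $k\in\mathcal R\setminus\mathcal N$, averaging the derivative of $(r_k-1)_+$ in (6) therefore gives
$$m_k^3f_k\le m_k^3f_{k^-}+\sum_{j^-=k}m_j^3f_j+\eta m_k(1+f_k).$$
Weights decrease by a factor of at least $1/\delta$ from parent to child. Dividing by $m_k$ gives $m_k^2f_k\le o(1)F+\eta$.

As $\eta\le\delta B^2$, it follows that $F\le B^2$. Hence $m_k\|(r_k-1)_+\|=o(1)B$ for $k\in\mathcal R\setminus\mathcal N$. Pointwise,
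$$m_i(1+|r_i|)\le\Big|\sum_km_k(r_k-1)\Big|+\sum_{k\in\mathcal R\setminus\mathcal N}m_k(r_k-1)_+ .$$
Taking norms gives $\langle\pi\rangle\ge(\frac12-o(1))B^2$, contradicting (7). So all $r_k\ge0$.

*Step 5: all $r_k<2$.* Suppose that the maximum of $r_k/(1+k/M)$, over $k\in\mathcal R$ and over $\Omega$, is at least $1$. Where it is attained, $r_{k^-}\le(1-\frac1{2M})r_k$, and $r_j\le2r_k$ for each child $j$. Then
$$0=m_kr_k'\le\Big(-\frac1{2M}+o(1)\Big)m_k^3\psi(r_k)+\eta m_kr_k<0,$$
a contradiction.

*Step 6: conclusion.* Let $\sigma=\max_\Omega|\pi-\beta\chi|$, and let $G$ be the maximum of $m_k^2|r_k-1|$ over $k\in\mathcal R$ and over $\Omega$. Suppose $G>0$. Where it is attained, $r_k'=0$ and $|r_{k^-}-1|\le\delta^2|r_k-1|$.

In (6), the parent term then has modulus at least $(1-o(1))m_kG(1+r_k+\chi)$. The child terms total at most $o(1)m_kG(1+\chi)$, and the last term is at most $\sigma m_kr_k$. Since $r_k<2$, we get $G\le\sigma$, which is also true if $G=0$. Therefore
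$$\sum_km_k|r_k-1|\le\sum_k\min(m_k,\sigma/m_k)\le(1+o(1))\sqrt\sigma .\tag{8}$$
The last step holds because every term is at most $\sqrt\sigma$, and all but at most one are at most $\sqrt{\delta\sigma}$.

Thus $\pi\le(\frac12+o(1))\sigma$. Since $\sigma\le\max(\max_\Omega\pi,\eta)$, we conclude that $\sigma\le\eta$.

In case (i), $\eta=0$, so all $r_k=1$, as required. In case (ii), the first inequality in (8) gives $\pi\le C\eta^2$. But $\pi=\eta>0$ at a maximum of $a$, which is impossible for small $\beta$. ∎

We fix such $\delta$ and $\beta$.

### D. Decay of the forced model

Let $\mathbf e_p$ be the unit vector in the direction of $z_p$. For $0<\kappa\le1$, consider solutions of
$$\dot Y=Q(Y)+W(Y)+\kappa R(t),\qquad\big|R(t)-v_\Delta^3\mathbf e_p\big|\le\frac{|Y|^3}{4|Y_*|^3},\tag{9}$$
with $R$ continuous. Put $\rho_k=(v_k-v_{l(k)})/a$ and $\Theta=(\theta,\omega,\rho)$. Then $\Theta=0$ exactly on the line through $Y_*$. When $|\Theta|\le1$, we have $|a|\le|Y|\le C|a|$.

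**Lemma IV.5.** *There are $\epsilon_1,C_0>0$, and for each $\lambda\in(0,1)$ there are $b_0,c_0>0$, all independent of $\kappa$ and $R$, with the following property. Let $b\le b_0$ and $s=(\kappa b)^{1/(2p+1)}$. Suppose that a solution of (9) has $|\Theta|\le\epsilon_1$ at $\tau=0$, and that $\lambda b\le|Y|\le b$ for $0\le\tau\le T$. Then $|\Theta|\le1$ on this interval and, with $\varsigma=\operatorname{sign}a$,*
$$\varsigma\,\big[\log|Y|\big]_{\tau=0}^{\tau=T}\le C_0-c_0s^3T .$$

*Proof.* Constants $C$ in this proof do not depend on $\lambda$. First assume that $|\Theta|\le\epsilon_2$ on the interval, for a small fixed $\epsilon_2$.

Equations (5) hold with added terms of size at most $C\kappa b=Cs^{2p+1}$. Call the added term in the $\theta$ equation $g$. By (9), $\varsigma g_p\ge\kappa|a|/2$. Put $q(\tau)=(1+\tau)^{-1/2}+s$.

*Upper bounds.* Fix $\tau\ge1$ and let $h=\min(\tau,s^{-2})$. On $[\tau-h,\tau]$ put
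$$I(\tau_1)=\exp\Big(-\int_{\tau_1}^\tau D\Big)\le1,\qquad \zeta=I\theta .$$
Then $\zeta'=N\zeta+Ig$ and $\int\zeta_1^2\le\int DI^2\le\frac12$. Variation of constants gives
$$\zeta_1(\tau-u)=\sum_{i=1}^p\theta_i(\tau)\frac{(-u)^{i-1}}{(i-1)!}+O(h^ps^{2p+1}),\qquad 0\le u\le h .$$
The remainder is $O(h^{-1/2})$, so the polynomial has $L^2(0,h)$ norm at most $C$. Rescaling to $[0,1]$ and using the equivalence of norms on polynomials of degree less than $p$ gives $|\theta_i(\tau)|\le Ch^{1/2-i}$.

Next, $|\omega|'\le-|\omega|/2+|\theta|^2+Cs^{2p+1}$ almost everywhere. Equations (4) and (9) also give
$$\rho'=A\rho+O\big(|\Theta||\rho|+|\theta|^2+|\omega|+|N\theta|+b\big),\qquad A=2\operatorname{diag}(m_k)^{-1}L .$$
Here $L$ is taken with zero values at $1,\dots,\Delta$. It is then symmetric and negative definite, so $A$ is Hurwitz. The term $|\Theta||\rho|$ is absorbed when $\epsilon_2$ is small. Since $q(\tau_1)^2\le(1+\tau-\tau_1)q(\tau)^2$ for $\tau_1\le\tau$, integration yields
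$$|\theta_i|\le Cq^{2i-1},\qquad|\omega|\le Cq^2,\qquad|\rho|\le C(q^2+b).\tag{10}$$

For small $b$, these bounds give $|\Theta|<\epsilon_2$ after a fixed time $T_0$. Gronwall's inequality gives the same on $[0,T_0]$ if $\epsilon_1$ and $b$ are small. By continuity, the assumption $|\Theta|\le\epsilon_2$ is automatic.

*The amplitude.* By (10), $\pi\le C(q^4+b^2)$. Subtracting the second equation of (5) from the third gives
$$\varsigma(\log|a|-\omega)'\le-\varsigma\theta_2-\beta|a|+C(q^4+b^2).\tag{11}$$
If $s\le b$, the conclusion follows from $|\theta_2|\le Cq^3$, because $\beta|a|$ dominates $s^3+b^2$ for small $b$.

Let $s>b$. For $\tau\ge s^{-2}$ we have $0\le D\le Cs^2$ and $|\theta_i|\le Cs^{2i-1}$. Suppose that from some such time on,
$$(\varsigma\theta_i)'\ge c\,s^{2i+1}-D\,\varsigma\theta_i.\tag{12}$$
The derivative is at least $cs^{2i+1}/2$ whenever $\varsigma\theta_i\le cs^{2i-1}/(2C)$. So after a further time $O(s^{-2})$, the quantity $\varsigma\theta_i$ stays at or above that level.

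Inequality (12) holds for $i=p$, with $c$ depending on $\lambda$. The resulting lower bound for index $i$ gives (12) for $i-1$ when $s$ is small, since $|g|\le Cs^{2p+1}$. By descending induction,
$$\varsigma\theta_2\ge c\,s^3\qquad\text{for }\tau\ge C_\lambda s^{-2}.$$
The integral of $|\theta_2|+cs^3$ up to that time is at most $C+C'_\lambda s\le C+1$. Also $\int_0^Tq^4\le C+Cs^4T$. Integrating (11) completes the proof. ∎

**Proposition IV.6.** *For every sufficiently small $\kappa>0$ there is $C$ such that every solution of (9) on $[0,\infty)$ satisfies $|Y(t)|\le Ct^{-\alpha}$ for $t\ge1$.*

*Proof. Small solutions.* By Lemma IV.4(i), there is $T_1$ such that every orbit segment of length $T_1$ of the direction flow meets $\{|\Theta|<\epsilon_1/2\}$. Otherwise a limit of longer and longer segments would produce a minimal set outside this open set.

Let $|Y(0)|=r$, and suppose that $r/K\le|Y|\le Kr$ on $[0,t_3]$. The direction of $Y$ obeys the direction flow up to an error $O(Kr)$ in its derivative. So for small $Kr$, every segment with $\int|Y|\,dt=T_1$ meets $\{|\Theta|\le\epsilon_1\}$.

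Let $t_1$ be the last time in $[0,t_3]$ with $a<0$ and $|\Theta|\le\epsilon_1$, or $0$ if there is none. Let $t_2$ be the first time in $[t_1,t_3]$ with $a>0$ and $|\Theta|\le\epsilon_1$, or $t_3$ if there is none. Then $\int_{t_1}^{t_2}|Y|\,dt\le T_1$, so $\log|Y|$ changes by at most $C$ on $[t_1,t_2]$.

Apply Lemma IV.5, with $b=Kr$ and $\lambda=K^{-2}$, forward from $t_2$ and backward from $t_1$. In the second application both $\varsigma$ and the direction of time are reversed, so both applications bound the increase of $\log|Y|$ in forward time. Adding the three bounds gives, for small $r$,
$$\log\frac{|Y(t_3)|}{r}\le C_1-c_K(\kappa r)^{3/(2p+1)}\,r\,t_3 ,$$
where $C_1$ does not depend on $K$.

Choose $K=2e^{C_1}$. The estimate holds for $r\le r_0$, with $r_0$ independent of $\kappa$. Since $1+3/(2p+1)=1/\alpha$, the solution stays below $Kr$ and reaches $r/K$ within time $C_\kappa r^{-1/\alpha}$. Iterating and summing the geometric series of times gives $|Y(t)|\le C_\kappa t^{-\alpha}$ whenever $|Y(0)|\le r_0$.

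*All solutions.* The quartic form $\sum_kv_k(Lv^3)_k$ is negative definite on $\{\xi=0\}$. So for large $K_0$, the form $U_0=K_0|\xi|^2+\sum_km_kv_k^2$ satisfies $\nabla U_0\cdot W\le-c|Y|^4$. For small $\kappa$ this gives $\dot U_0\le C-cU_0^2$. Hence for $t\ge1$ all solutions lie in a ball that does not depend on $\kappa$.

There is $T_2$ such that, for all small $\kappa$, every solution meets $\{|Y|\le r_0\}$ by time $T_2$. Otherwise the Arzelà–Ascoli theorem would give a bounded forward orbit of (4) in $\{|Y|\ge r_0\}$. Its limit set would contain a minimal set, contrary to Lemma IV.4(ii). The first part now applies. ∎

## V. CONTROLLER CONSTRUCTION

We now prove Theorem IV.3. Fix $\kappa\le\beta/4$ as in Proposition IV.6. We will choose $\mu$ small, then $\epsilon$ small, then $\Lambda$ large, and finally $\Gamma$ large. Identify $Y$ with the population error through
$$y_l=v_l\quad(l\le\Delta),\qquad y_k=\mu m_kv_k\quad(k\in\mathcal R),$$
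and set $v_M=0$. Conservation of mass gives
$$e=-\mu^{-1}\Big(y_M+\sum_{l\le\Delta}y_l\Big)-\sum_{k\in\mathcal R}m_ky_{l(k)},\tag{13}$$
so the hub can compute $e$ from its own neighborhood.

### A. Fluxes

For each $i\ne M$, we prescribe a net flux $\gamma_i\Phi_i$ from $i^-$ to $i$, where
$$\gamma_i=\frac{x_ix_{i^-}}{x_i^dx_{i^-}^d},\qquad\Phi_i=\Phi_i^{(2)}+\Lambda\Phi_i^{(3)} .$$
For $k\in\mathcal R$ and $l\le\Delta$, define
$$\Phi_k^{(2)}=\mu m_k^3(v_{k^-}^2-v_k^2),\qquad\Phi_k^{(3)}=\mu m_k^3(v_{k^-}^3-v_k^3),$$
$$\Phi_l^{(2)}=v_l(Q^0(\xi))+\tfrac12e^2+\sum_{k^-=l}\Phi_k^{(2)},\qquad\Phi_l^{(3)}=-\beta|\xi|^2v_l+\kappa\nu v_\Delta^3\mathbf 1_{\{l=\Delta\}} .$$
The sum in $\Phi_l^{(2)}$ replaces exactly the quadratic flux that $l$ sends to its children.

With all $\gamma_i$ set to $1$, these fluxes would give
$$\dot Y=Q(Y)+\Lambda\big(W(Y)+\kappa v_\Delta^3\mathbf e_p+O(\mu|Y|^3)\big).\tag{14}$$
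The error term is the cubic flux from the neighbors of the hub to their children. Fix $\mu$ so that it is at most $\kappa|Y|^3/(8|Y_*|^3)$.

### B. Attraction of the whole simplex

Let $U=\frac12\sum_{i\ne M}y_iv_i$, a positive definite quadratic form. A flux $\Phi$ from $i$ to $j$ contributes $(v_j-v_i)\Phi$ to $\dot U$. The cubic fluxes therefore contribute $\Lambda D_1$, where
$$D_1\le-\frac\beta2|\xi|^2\sum_{l\le\Delta}\gamma_lv_l^2-\frac\mu4\sum_{k\in\mathcal R}\gamma_km_k^3(v_k-v_{k^-})^4 .$$
So $D_1\le0$ on $\mathcal P$, and $D_1\le-c|y|^4$ on each compact subset of the interior.

To handle the boundary, we add the rate $\Lambda\epsilon\,\varphi(v_i-v_j)$ to each tree edge $(i,j)$, in both orientations. Here $\varphi(t)=t^4\varphi_0(t)^2$ for a polynomial $\varphi_0$. These rates contribute $\Lambda\epsilon D_2$ to $\dot U$, where
$$D_2=-\sum_{(i,j)}x_i\,\varphi(v_i-v_j)(v_i-v_j)=O(|y|^5).$$

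For every $x\ne x^d$, some tree edge has $x_i>0$ and $v_i>v_j$:

- If some $v_i$ is positive, its path to the hub contains a step from a positive value to a nonpositive one.
- Otherwise the hub has a surplus and some $v_j$ is negative. Take the first step to a negative value on the path from the hub to $j$.

So $D_2$ would be negative on the boundary of $\mathcal P$ if $\varphi_0(t)$ were $t_+$. By compactness and the Weierstrass theorem, we can fix a polynomial $\varphi_0$ with the same property.

For small $\epsilon$, we then have $D_1+\epsilon D_2\le-c|y|^4$ on all of $\mathcal P$. Consequently
$$\dot U\le C|y|^3-c\Lambda|y|^4,$$
with constants independent of $\Lambda$. After a time $t_0$ that is uniform over $\mathcal P$, every solution satisfies $\Lambda|Y|\le C_2$, where $C_2$ does not depend on $\Lambda$.

The factors $\gamma_i$ and the added rates change (14) by $O(|Y|^3+\Lambda|Y|^4)$. Put $\tilde Y(t)=\Lambda Y(t_0+\Lambda t)$. It solves (14) with $\Lambda$ replaced by $1$, up to a further error of at most $C\Lambda^{-1}|\tilde Y|^3$. For large $\Lambda$ it is therefore a solution of (9). Proposition IV.6 gives $E(t)\le C(1+t)^{-\alpha}$.

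### C. Nonnegative decentralized rates

It remains to realize the fluxes $\gamma_i\Phi_i$. For $k\in\mathcal R$ and $l\le\Delta$, put
$$\Phi_k^-=\Gamma(v_k^2+v_{k^-}^2),\qquad\Phi_l^-=\Gamma v_l^2+\mu\sum_{k^-=l}m_k^3v_k^2,$$
and let $\Phi_i^+=\Phi_i+\Phi_i^-$. Clearly $\Phi_k^\pm\ge0$ on $\mathcal P$ for large $\Gamma$. For the hub edges,
$$\Phi_l^+=v_l(Q^0(\xi))+\tfrac12e^2+\Big(\Gamma+\mu\sum_{k^-=l}m_k^3\Big)v_l^2+\Lambda\Phi_l^{(3)} .$$
This is nonnegative on $\mathcal P$ for large $\Gamma$, by (3), the boundedness of $\xi$, and the inequality
$$\Lambda\beta|\xi|^2|v_l|\le\tfrac14|\xi|^2+\Lambda^2\beta^2|\xi|^2v_l^2 .$$

Each $\Phi_i^-$ depends only on the densities at $i$ and its neighbors. Each $\Phi_i^+$ depends only on those at $i^-$ and its neighbors, where for the hub we use (13). Define
$$u_{i^-i}=\frac{x_i\Phi_i^+}{x_i^dx_{i^-}^d}+\Lambda\epsilon\,\varphi(v_{i^-}-v_i),\qquad u_{ii^-}=\frac{x_{i^-}\Phi_i^-}{x_i^dx_{i^-}^d}+\Lambda\epsilon\,\varphi(v_i-v_{i^-}),$$
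and give the edges outside the tree rate zero. These rates are polynomial, nonnegative on $\mathcal P$, zero at $x^d$, and decentralized. They produce the closed loop analyzed above, which does not depend on $\Gamma$. This proves Theorem IV.3. ∎

## VI. CONCLUSION

For strictly positive targets and $C^3$ rates that vanish at the target, $t^{-1/2}$ is the best rate that a quadratic Lyapunov function can certify. Decentralized polynomial feedback can nevertheless be faster. On a connected bidirected graph with $\Delta\ge4$, the supremum $\alpha^*$ of the exponents in Problem III.1 satisfies
$$1-\frac3{2\Delta}\;\le\;\alpha^*\;\le\;1-\frac1{2M-1}.$$
The upper bound holds for centralized laws too. So on stars, complete graphs, and other families with $\Delta$ proportional to $M$, the gap $1-\alpha^*$ has order $1/M$ with or without decentralization.

Two questions remain open. One is whether $t^{-1/2}$ can be beaten on graphs with $\Delta\le3$, including the chain simulated in [1]. The other is whether $\alpha^*$ can tend to $1$ along a family of bounded degree.
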